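\documentclass[10pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,float,algorithm,algorithmic}
\usepackage[round]{natbib}
\usepackage{hyperref}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{remark}[theorem]{Remark}
\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\rd}{\mathrm{d}}
\newcommand{\KL}{\mathrm{KL}}
\newcommand{\cH}{\mathcal{H}}
\newcommand{\cP}{\mathcal{P}}
\newcommand{\cQ}{\mathcal{Q}}
\newcommand{\cO}{\mathcal{O}}
\newcommand{\inner}[2]{\langle #1,#2\rangle}

\title{Coordinate Ascent Variational Inference without Smoothness}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We study coordinate ascent variational inference (CAVI) for log-concave targets whose potentials couple the variables through non-smooth terms. The known rates for log-concave targets require a Lipschitz gradient, and Euclidean coordinate descent can stall without one. We show that CAVI does not need this assumption. For every convex potential of polynomial growth, it converges at rate $\cO(1/n)$, and geometrically under strong convexity. For semi-smooth potentials, which include Lipschitz and H\"older-smooth interactions, we determine the complexity up to an absolute constant. Random-scan CAVI on $K$ blocks reduces the optimality gap by a factor $\varepsilon$ in $65K\kappa\log(1/\varepsilon)$ updates, where $\kappa$ is a block condition number that stays finite at kinks. The bound is free of the block dimensions, and in the worst case no update order improves it by more than a constant factor. The main tool is an HWI-type inequality in which relative entropy takes the place of Fisher information.
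\end{abstract}

\section{Introduction}

Approximating an unnormalized density by a product distribution is a basic task in Bayesian computation and probabilistic machine learning \citep{JGJS99,BKM17}. The task is known as mean-field variational inference. Its standard algorithm, coordinate ascent variational inference (CAVI), minimizes the Kullback--Leibler (KL) divergence to the target over one factor at a time.

For log-concave targets with smooth potentials, CAVI is well understood. \citet{AL24} treat it as block coordinate descent on a geodesically convex functional in Wasserstein space. They prove convergence for convex potentials of polynomial growth, and they obtain rates when the gradient is Lipschitz. \citet{LZ24} obtain tight rates for the random scan when the block gradients are Lipschitz. These results leave open how fast CAVI converges when the variables interact through a non-smooth term, as they do under total variation priors, in Bayesian quantile regression \citep{YM01}, and in Bayesian support vector machines \citep{PS11}.

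The Euclidean analogy is discouraging here. Coordinate descent tolerates non-smooth terms that are separable \citep{Tse01,RT14}, but it may stall on those that are not. For the strongly convex function $\frac m2\|x\|^2+\beta|x_1-x_2|$, every point $(a,a)$ with $|a|\le\beta/m$ is optimal in each coordinate.

In this paper we show that CAVI keeps the rates of the smooth case. Our sharp bounds assume that along each block the potential obeys a quadratic upper bound \emph{up to the additive constant $1/2$}. In optimization, such a constant leaves an error floor \citep{DGN14}. We prove that for CAVI it leaves none. The gradient of the potential is the sum of a Lipschitz field and a bounded field. We control the bounded field by a Hellinger distance and by the strict convexity of entropy along transport paths. Both controls become proportionally smaller as the iterates approach the optimum.

We make four contributions. i) We prove that random-scan CAVI on semi-smooth potentials has, up to an absolute constant, the complexity known for smooth ones. A block gradient that is $\alpha$-H\"older with constant $L_\alpha$ acts like one that is Lipschitz with constant $L_\alpha^{2/(1+\alpha)}$, even for $\alpha=0$. ii) We prove a bound for cyclic CAVI that is linear in the condition number. iii) We prove geometric convergence for all strongly convex potentials of polynomial growth, and the rate $\cO(1/n)$ for all convex ones. iv) We match the strongly convex bound in i) by a lower bound that holds for every $\alpha\in[0,1]$ and every update order.

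\begin{table}[H]
\centering
\caption{Block updates that reduce the gap by a factor $\varepsilon$, for $m$-strongly convex potentials. Here $K$ is the number of blocks, $\kappa$ the block condition number, and $D\le K-1$ the degree of the interaction graph.}\label{tab}
\smallskip
\begin{tabular}{|c|c|c|c|}
\hline
Source & Complexity & Assumption & Scan\\ \hline
\citet{LZ24} & $K\kappa\log(1/\varepsilon)$ & block smooth & random\\ \hline
Theorem \ref{thm:random} & $65K\kappa\log(1/\varepsilon)$ & semi-smooth & random\\ \hline
Theorem \ref{thm:lower} & $\Omega(K\kappa\log(1/\varepsilon))$ & semi-smooth & any\\ \hline
\citet{AL24} & $\cO(K^2(L/m)^2\log(1/\varepsilon))$ & $L$-smooth & cyclic\\ \hline
Theorem \ref{thm:cyclic} & $\cO(KD^2\kappa\log(1/\varepsilon))$ & semi-smooth & cyclic\\ \hline
\citet{AL24} & convergence, no rate & polynomial growth & cyclic\\ \hline
Theorem \ref{thm:general} & $C(\pi,q^0)\log(1/\varepsilon)$ & polynomial growth & both\\ \hline
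\end{tabular}
\end{table}

\noindent{\bf Related works:} The closest papers are \citet{AL24} and \citet{LZ24}; see Table \ref{tab}. From them we take the Wasserstein viewpoint and the reduction to single blocks in Lemma \ref{lem:convex}. \citet{BPY25} prove contraction of CAVI when a generalized correlation between the blocks is small, and \citet{CCP26} study Wasserstein contraction of the sequential, parallel and random schemes. \citet{ALZ24} analyze the Gibbs sampler under block smoothness, allowing separable non-smooth terms. To our knowledge, no rate for CAVI was known for non-smooth convex interactions of arbitrary strength.

Quadratic bounds with an additive error come from \citet{DGN14} and \citet{Nes15}. \citet{LC23} use them with an error of constant order to sample from semi-smooth potentials, and the scale $L_\alpha^{2/(1+\alpha)}$ appears in their step size. Our Proposition \ref{prop:hwi} has the shape of the HWI inequality of \citet{OV00}. The Jacobian remainder in its proof has been used to sharpen transport inequalities, for example by \citet{CE17}.

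\section{Problem formulation and Background}\label{sec:background}

Write $x=(x_1,\dots,x_K)\in\R^d$ with $x_k\in\R^{d_k}$ and $K\ge2$, and let $U_k$ embed $\R^{d_k}$ as the $k$-th block. The target is a probability density
\[
\pi(x)\propto\exp\Big(-f(x)-\sum_{k=1}^K g_k(x_k)\Big).
\]
Throughout, $f:\R^d\to\R$ is convex and $|f|$ grows at most polynomially. The functions $g_k:\R^{d_k}\to(-\infty,+\infty]$ are closed and convex but otherwise arbitrary, so they may encode constraints. We fix a Borel subgradient selection $f'=(f'_1,\dots,f'_K)$, which also grows at most polynomially. We also fix weights $M_k>0$ and a constant $\mu\ge0$ such that
\begin{equation}\label{eq:strong}
f(y)\ge f(x)+\inner{f'(x)}{y-x}+\frac\mu2\sum_kM_k\|y_k-x_k\|^2,\quad\forall x,y\in\R^d.
\end{equation}
We call $f$ \emph{semi-smooth} if
\begin{equation}\label{eq:semi}
f(x+U_kh)\le f(x)+\inner{f_k'(x)}{h}+\frac{M_k}2\|h\|^2+\frac12,\quad\forall k,\ x\in\R^d,\ h\in\R^{d_k}.
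\end{equation}
In that case $\mu\le1$, and $\kappa:=1/\mu$ is the block condition number. If $f$ is $m$-strongly convex, one may take $\kappa=\max_kM_k/m$. The following block version of \citet[Lemma 3.1]{LC23} shows that \eqref{eq:semi} allows kinks. It is proved in Appendix \ref{sec:proofs}.

\begin{lemma}\label{lem:holder}
Suppose that $\|f_k'(x+U_kh)-f_k'(x)\|\le L\|h\|+\sum_{i=1}^lL_i\|h\|^{\alpha_i}$ for all $x$ and $h\ne0$, where $L\ge0$, $L_i>0$ and $\alpha_i\in[0,1]$. Then \eqref{eq:semi} holds for block $k$ with $M_k=L+\ell^{-2}$, where $\ell>0$ solves $\sum_iL_i\ell^{1+\alpha_i}=1$. For $l=1$ this reads $M_k=L+L_1^{2/(1+\alpha_1)}$.
\end{lemma}

Let $\cP_k$ be the set of probability densities $\nu$ on $\R^{d_k}$ that have finite moments of all orders and for which
\[
\cH_k(\nu):=\int\nu\log\nu+\int g_k\,\rd\nu
\]
is finite. Let $\cQ$ be the set of products $q=q_1\otimes\dots\otimes q_K$ with $q_k\in\cP_k$. Mean-field inference minimizes
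\[
F(q):=\KL(q\|\pi)=\int f\,\rd q+\sum_k\cH_k(q_k)+\text{const}.
\]
For $q\in\cQ$, let $q_{-k}$ be the product of the factors other than $q_k$, and define
\[
V_k^q(x_k):=\int f(x)\,q_{-k}(\rd x_{-k}),\qquad b_k^q(x_k):=\int f'_k(x)\,q_{-k}(\rd x_{-k}),\qquad p_k^q\propto\exp(-V_k^q-g_k).
\]
The function $V_k^q$ is convex, and $b_k^q$ is a subgradient selection for it.

\begin{algorithm}[H]
\caption{One CAVI update}\label{alg}
\begin{algorithmic}
\STATE 1. Given $q^n\in\cQ$, choose a block $k\in\{1,\dots,K\}$
\STATE 2. Set $q_k^{n+1}=p_k^{q^n}$, and $q_j^{n+1}=q_j^n$ for $j\ne k$
\end{algorithmic}
\end{algorithm}

In the \emph{random scan}, the blocks are chosen independently and uniformly. The \emph{cyclic scan} proceeds in sweeps. Each sweep updates every block once, in an order that may vary between sweeps. As in the works above, we count exact updates. The next lemma collects routine facts, proved in Appendix \ref{sec:proofs}.

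\begin{lemma}\label{lem:basic}
The following statements hold:
\begin{itemize}
\item[a)] For $q\in\cQ$ we have $p_k^q\in\cP_k$, and updating block $k$ decreases $F$ by exactly $\sigma_k(q):=\KL(q_k\|p_k^q)$.
\item[b)] Given $q^0\in\cQ$, each moment of $q^n$ is bounded uniformly over $n$ and over all choices of blocks.
\item[c)] Some $q^*\in\cQ$ minimizes $F$ over all product distributions.
\end{itemize}
\end{lemma}

We write
\[
\Delta(q):=F(q)-F(q^*),\qquad\Delta_n:=\Delta(q^n),\qquad W^2(q,r):=\sum_kM_kW_2^2(q_k,r_k),
\]
where $W_2$ is the Wasserstein-2 distance. Let $R$ be the supremum of $W(q,q^*)$ over all iterates $q$ reachable from $q^0$. It is finite by Lemma \ref{lem:basic} b).

The change of variables $x_k\mapsto\sqrt{M_k}\,x_k$ commutes with Algorithm \ref{alg} and preserves KL divergences. \emph{We therefore take $M_k=1$ in the proofs of Sections \ref{sec:background}--\ref{sec:general}.}

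We use the Hellinger distance $d_H(\nu,\nu'):=\|\sqrt\nu-\sqrt{\nu'}\|_{L^2}$. It satisfies $d_H^2(\nu,\nu')\le\KL(\nu\|\nu')$. Writing $\nu-\nu'=(\sqrt\nu+\sqrt{\nu'})(\sqrt\nu-\sqrt{\nu'})$ gives, for scalar or vector $\zeta$,
\begin{equation}\label{eq:hell}
\Big\|\int\zeta\,\rd(\nu-\nu')\Big\|\le\big(\|\zeta\|_{L^2(\nu)}+\|\zeta\|_{L^2(\nu')}\big)\,d_H(\nu,\nu').
\end{equation}
We also need the following classical facts about optimal transport.

\begin{theorem}[{\citealp{McC97}; \citealp[Chapters 2, 4 and 5]{Vil03}}]\label{thm:ot}
Let $\nu$ and $r$ be densities with finite second moments and finite entropies, and let $X\sim\nu$. There is a closed convex function $\Phi$ whose gradient $\nabla\Phi=\mathrm{id}+v$, the Brenier map, pushes $\nu$ to $r$, and $\E\|v(X)\|^2=W_2^2(\nu,r)$. Almost surely, $v$ is differentiable at $X$ in the sense of Alexandrov, and $A:=Dv(X)$ is symmetric with eigenvalues $\lambda_i>-1$. For $s\in[0,1]$, the vector $X_s:=X+sv(X)$ has a density $\nu_s$ of finite entropy, and
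\[
\int\nu_s\log\nu_s=\int\nu\log\nu-\E\log\det(I+sA).
\]
\end{theorem}

Fix $q\in\cQ$ and a block $k$, and apply this theorem to $\nu,r\in\cP_k$. The functions
\[
a(s):=\E V_k^q(X_s),\qquad c(s):=\cH_k(\nu_s)-\cH_k(\nu)
\]
are finite and convex on $[0,1]$, and
\begin{equation}\label{eq:path}
\KL(\nu_s\|p_k^q)=\KL(\nu\|p_k^q)+a(s)-a(0)+c(s),\qquad a'(s)=\E\inner{b_k^q(X_s)}{v(X)}.
\end{equation}
The formula for $a'$, one-sided at the endpoints, follows from dominated convergence, because $V_k^q$ is differentiable almost everywhere and $X_s$ has a density.

\begin{lemma}\label{lem:convex}
Let $q,r\in\cQ$.
\begin{itemize}
\item[a)] If $\mathrm{id}+v_k$ is the Brenier map from $q_k$ to $r_k$, then
\[
F(q)-F(r)\le\sum_k\Big[\cH_k(q_k)-\cH_k(r_k)-\int\inner{b_k^q}{v_k}\,\rd q_k\Big]-\frac\mu2W^2(q,r).
\]
\item[b)] If $\mathrm{id}+v$ is the Brenier map from $p_k^q$ to $r_k$, then $\cH_k(p_k^q)-\cH_k(r_k)\le\int\inner{b_k^q}{v}\,\rd p_k^q$.
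\end{itemize}
\end{lemma}

\begin{proof}
For a), take $x\sim q$ and $y_k=x_k+v_k(x_k)$ in \eqref{eq:strong} and average. For b), use \eqref{eq:path} with $\nu=p_k^q$ to get $0\le a(s)-a(0)+sc(1)$. Divide by $s$ and let $s\downarrow0$.
\end{proof}

By Lemma \ref{lem:basic} a), $q_k^*=p_k^{q^*}$ for every $k$. The two parts of Lemma \ref{lem:convex} then give
\begin{equation}\label{eq:growth}
\frac\mu2W^2(r,q^*)\le\Delta(r),\quad\forall r\in\cQ.
\end{equation}
So when $\mu>0$ the minimizer in $\cQ$ is unique, and bounds on $\Delta_n$ also bound the distance to it.

Section \ref{sec:random} proves the main inequality and treats the random scan. Section \ref{sec:cyclic} treats the cyclic scan, and Section \ref{sec:general} removes assumption \eqref{eq:semi}. Section \ref{sec:lower} gives the lower bound and two examples, and Section \ref{sec:conclusion} concludes. Appendices \ref{sec:technical} and \ref{sec:proofs} contain auxiliary lemmas and deferred proofs.

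\section{Random-scan CAVI for semi-smooth potentials}\label{sec:random}

A random update decreases $F$ by $S(q)/K$ on average, where $S(q):=\sum_k\sigma_k(q)$. Our goal is therefore to bound $\Delta(q)$ by a multiple of $S(q)$. By Lemma \ref{lem:convex} a), this can be done one block at a time. The next proposition does so with no additive error, although \eqref{eq:semi} has one.

\begin{proposition}\label{prop:hwi}
Assume \eqref{eq:semi}. Let $q\in\cQ$ and $r_k\in\cP_k$, and let $\mathrm{id}+v$ be the Brenier map from $q_k$ to $r_k$. Then
\begin{equation}\label{eq:hwi}
\cH_k(q_k)-\cH_k(r_k)-\int\inner{b_k^q}{v}\,\rd q_k\le4\sigma_k(q)+11\sqrt{M_k\sigma_k(q)}\;W_2(q_k,r_k).
\end{equation}
\end{proposition}

\begin{proof}
Recall that $M_k=1$. Use the notation of Theorem \ref{thm:ot} and \eqref{eq:path} with $\nu=q_k$. Put $\sigma=\sigma_k(q)$, $w=W_2(q_k,r_k)$ and $\varphi(s)=\KL(\nu_s\|p_k^q)$. The left side of \eqref{eq:hwi} equals $-c(1)-a'(0)$. Fix $\tau\in(0,1/4]$.

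\emph{Step 1: stopping the path.} The function $\varphi$ is convex. It is also lower semicontinuous, since $s\mapsto\nu_s$ is weakly continuous. Let $t$ minimize it on $[0,\tau]$. Then $\varphi\le\varphi(0)=\sigma$ on $[0,t]$, and the triangle inequality through $p_k^q$ gives
\begin{equation}\label{eq:close}
d_H(\nu_s,\nu_t)\le2\sqrt\sigma,\quad\forall s\in[0,t].
\end{equation}
For $\theta\in(0,1]$, minimality of $t$ and convexity of $c$ give
\[
0\le a(t+\theta(\tau-t))-a(t)+\theta\,(c(\tau)-c(t)).
\]
Dividing by $\theta$ and letting $\theta\downarrow0$, we get $0\le(\tau-t)a'(t)+c(\tau)-c(t)$. Convexity of $a$ gives $0\le\varphi(t)\le\sigma+ta'(t)+c(t)$. The sum of these two inequalities is
\[
0\le\sigma+\tau a'(t)+c(\tau).
\]
By Theorem \ref{thm:ot}, convexity of $g_k$ and the scalar inequality of Lemma \ref{lem:scalar},
\[
\tau c(1)-c(\tau)\ge\E\sum_i\big[\log(1+\tau\lambda_i)-\tau\log(1+\lambda_i)\big]\ge\E\sum_i\Big(\frac{\tau\lambda_i}{1+\tau\lambda_i}\Big)^2=:\Gamma.
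\]
In particular $\Gamma$ is finite. Combining the last two displays yields
\begin{equation}\label{eq:step1}
-c(1)-a'(0)\le\frac{\sigma-\Gamma}\tau+a'(t)-a'(0).
\end{equation}
We claim that
\begin{equation}\label{eq:claim}
a'(t)-a'(0)\le\tau w^2+8w\sqrt\sigma+w\sqrt\Gamma.
\end{equation}
This is trivial if $t=0$, so assume $t>0$ in the next two steps.

\emph{Step 2: the velocity field at time $t$.} Every $y\in\R^{d_k}$ has a unique representation $y=(1-t)x+t\xi$ with $\xi\in\partial\Phi(x)$, namely with $x$ the proximal point of $t\Phi/(1-t)$ at $y/(1-t)$. Define $u(y):=\xi-x$. Then $u(X_t)=v(X)$ almost surely. For two points $y,\bar y$, monotonicity gives $\inner{\xi-\bar\xi}{x-\bar x}\ge0$. Since $t\le1-t$,
\[
t^2\|u(y)-u(\bar y)\|^2\le t^2\|\xi-\bar\xi\|^2+(1-t)^2\|x-\bar x\|^2\le\|y-\bar y\|^2.
\]
Thus $u$ is $(1/t)$-Lipschitz, and
\begin{equation}\label{eq:u}
\|u(X)\|\le\|u(X_t)\|+\|X_t-X\|/t=2\|v(X)\|.
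\end{equation}
By Rademacher's theorem, $\omega:=t\|Du\|_{\rm op}$ is defined almost everywhere, and $0\le\omega\le1$. Since $X_t$ has a density, $u$ is almost surely differentiable at $X_t$. Differentiating $u(x+tv(x))=v(x)$ at $x=X$ gives $Du(X_t)=A(I+tA)^{-1}$. For $\lambda>-1$, the quantity $|t\lambda/(1+t\lambda)|$ is nondecreasing in $t\in[0,1]$. Hence $\|\omega\|_{L^2(\nu_t)}\le\sqrt\Gamma$. By \eqref{eq:close}, for $s\in[0,t]$,
\begin{equation}\label{eq:omega}
\|\omega\|_{L^2(\nu_s)}\le\|\omega\sqrt{\nu_t}\|_{L^2}+\|\omega(\sqrt{\nu_s}-\sqrt{\nu_t})\|_{L^2}\le\sqrt\Gamma+2\sqrt\sigma.
\end{equation}

\emph{Step 3: proof of \eqref{eq:claim}.} Averaging \eqref{eq:semi} over $q_{-k}$ shows that $V_k^q$ and $b_k^q$ satisfy the hypothesis of Lemma \ref{lem:split}. So $b_k^q$ is the sum of a $1$-Lipschitz field and a Borel field $e$ with $\|e\|\le1$. The Lipschitz field contributes at most $tw^2\le\tau w^2$ to $a'(t)-a'(0)$. Since $v(X)=u(X_t)$, the contribution of $e$ is
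\[
\E\inner{e(X_t)-e(X)}{v(X)}=\int\inner{e}{u}\,\rd(\nu_t-\nu_0)+\E\inner{e(X)}{u(X)-u(X_t)}.
\]
By \eqref{eq:hell}, \eqref{eq:close} and \eqref{eq:u}, the first term is at most $(w+2w)\cdot2\sqrt\sigma=6w\sqrt\sigma$.

For the second term, recall that each $X_s$ has a density. By Fubini's theorem, almost surely $u$ is differentiable at $X_s$ for almost every $s$. Integrating the Lipschitz function $s\mapsto u(X_s)$ and using \eqref{eq:omega}, we obtain
\[
\E\|u(X)-u(X_t)\|\le\frac1t\int_0^t\E\big[\omega(X_s)\|v(X)\|\big]\,\rd s\le w\big(\sqrt\Gamma+2\sqrt\sigma\big).
\]
This proves \eqref{eq:claim}.

\emph{Step 4: choosing $\tau$.} Insert \eqref{eq:claim} into \eqref{eq:step1} and use $w\sqrt\Gamma\le\Gamma/\tau+\tau w^2/4$. This gives
\[
-c(1)-a'(0)\le\frac\sigma\tau+\frac54\tau w^2+8w\sqrt\sigma.
\]
If $\sigma,w>0$, take $\tau=\min\{1/4,\sqrt\sigma/w\}$. The right side is then at most $4\sigma+\frac{41}4w\sqrt\sigma$. If $w=0$, take $\tau=1/4$, and if $\sigma=0$, let $\tau\downarrow0$.
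\end{proof}

Summing over the blocks gives our main result.

\begin{theorem}\label{thm:random}
Assume \eqref{eq:semi}. For every $q^0\in\cQ$ and $n\ge1$, random-scan CAVI satisfies
\[
\E\Delta_n\le\Big(1-\frac\mu{65K}\Big)^n\Delta_0\qquad\text{and}\qquad\E\Delta_n\le\frac{K(121R^2+8\Delta_0)}n.
\]
In particular, if $\mu>0$, then $\E\Delta_n\le\varepsilon\Delta_0$ once $n\ge65K\kappa\log(1/\varepsilon)$.
\end{theorem}

\begin{proof}
Let $q$ be an iterate, and abbreviate $\Delta=\Delta(q)$, $S=S(q)$ and $W=W(q,q^*)$. Lemma \ref{lem:convex} a), Proposition \ref{prop:hwi} and the Cauchy--Schwarz inequality give
\begin{equation}\label{eq:main}
\Delta\le4S+11W\sqrt S-\frac\mu2W^2.
\end{equation}
If $\mu>0$, maximizing over $W$ and using $\mu\le1$ gives $\Delta\le4S+121S/(2\mu)\le65S/\mu$. The first bound follows because $\E[\Delta_{n+1}\mid q^n]=\Delta_n-S(q^n)/K$. It is trivial if $\mu=0$.

For the second bound, \eqref{eq:main} gives $\Delta-4S\le11R\sqrt S$. If $\Delta\ge4S$, squaring yields $\Delta^2\le(121R^2+8\Delta)S$. The same inequality is immediate if $\Delta<4S$. Put $C=121R^2+8\Delta_0$. Since $\Delta\le\Delta_0$, Jensen's inequality gives $\E\Delta_{n+1}\le\E\Delta_n-(\E\Delta_n)^2/(KC)$. So $1/\E\Delta_n$ increases by at least $1/(KC)$ at each step, unless it is already infinite.
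\end{proof}

\begin{remark}
Theorem \ref{thm:random} involves only the block constants $M_k$. It uses no global Lipschitz or H\"older constant, and its contraction factor does not depend on the $d_k$, on the $g_k$, or on the initialization.
\end{remark}

\section{Cyclic CAVI for semi-smooth potentials}\label{sec:cyclic}

For a deterministic scan we argue differently. A factor is optimal just after its update, so it is enough to bound how much the later updates change its mean field $b_k$. The next lemma makes this precise and does not use \eqref{eq:semi}. We set $1/0=\infty$.

\begin{lemma}\label{lem:window}
Suppose that an iterate $q'$ is obtained from an iterate $q$ by updates that include every block. Let $q^{[k]}$ be the iterate just after the last of these updates of block $k$. If, for some $B>0$,
\begin{equation}\label{eq:window}
\sum_k\big\|b_k^{q^{[k]}}-b_k^{q'}\big\|^2_{L^2(q'_k)}\le B^2\big(\Delta(q)-\Delta(q')\big),
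\end{equation}
then
\[
\Delta(q')\le\frac{\Delta(q)}{1+2\mu/B^2}\qquad\text{and}\qquad\frac1{\Delta(q')}\ge\frac1{\Delta(q)}+\frac1{B^2R^2+\Delta_0}.
\]
\end{lemma}

\begin{proof}
Write $\Delta=\Delta(q)$, $\Delta'=\Delta(q')$ and $W=W(q',q^*)$. We have $q'_k=p_k^{q^{[k]}}$. Apply Lemma \ref{lem:convex} a) to $(q',q^*)$ and Lemma \ref{lem:convex} b) to $(q^{[k]},q^*)$. This gives
\[
\Delta'\le\sum_k\int\inner{b_k^{q^{[k]}}-b_k^{q'}}{v_k}\,\rd q_k'-\frac\mu2W^2\le BW\sqrt{\Delta-\Delta'}-\frac\mu2W^2.
\]
Hence $2\mu\Delta'\le B^2(\Delta-\Delta')$, which is the first claim. Also $\Delta'^2\le B^2R^2(\Delta-\Delta')$. Therefore
\[
\Delta\Delta'=\Delta'^2+\Delta'(\Delta-\Delta')\le(B^2R^2+\Delta_0)(\Delta-\Delta'),
\]
which is the second claim.
\end{proof}

The change that one update causes in another block's mean field is controlled by the progress of that update. No strong convexity is needed for this, which is why the final bound is linear in $\kappa$.

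\begin{proposition}\label{prop:cross}
Assume \eqref{eq:semi}. Let $q'$ be obtained from $q\in\cQ$ by updating block $j$. Then for every $k\ne j$,
\[
\|b_k^q-b_k^{q'}\|_{L^2(q_k)}\le5\sqrt{M_k\sigma_j(q)}.
\]
\end{proposition}

\begin{proof}
Write $p=p_j^q$ and $\sigma=\sigma_j(q)$. For $\nu\in\cP_j$, let $b_\nu$ be the field $b_k^q$ with $q_j$ replaced by $\nu$. It depends linearly on $\nu$. We first prove a bound with an additive error,
\begin{equation}\label{eq:defective}
\|b_\nu-b_p\|^2_{L^2(q_k)}\le2\KL(\nu\|p)+1.
\end{equation}
Convexity and \eqref{eq:semi} give, for all $x,y,h$,
\[
f(y)+\inner{f'(y)}{x+U_kh-y}\le f(x+U_kh)\le f(x)+\inner{f'_k(x)}{h}+\tfrac12\|h\|^2+\tfrac12.
\]
Taking $h=f_k'(y)-f_k'(x)$ yields an inexact form of co-coercivity,
\[
\|f_k'(x)-f_k'(y)\|^2\le2\big[f(x)-f(y)-\inner{f'(y)}{x-y}\big]+1.
\]
Let $y\sim q'$ and $x=y+U_jv(y_j)$, where $\mathrm{id}+v$ is the Brenier map from $p$ to $\nu$. By Jensen's inequality, the expectation of the left side is at least $\|b_\nu-b_p\|^2_{L^2(q_k)}$. By Lemma \ref{lem:convex} b), the expectation of the bracket is
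\[
\int V_j^q\,\rd(\nu-p)-\int\inner{b_j^q}{v}\,\rd p\le\int V_j^q\,\rd(\nu-p)+\cH_j(\nu)-\cH_j(p)=\KL(\nu\|p).
\]
(This is the known transport inequality with Bregman cost; see \citealp{CE17}.) This proves \eqref{eq:defective}.

If $\sigma\ge1$, take $\nu=q_j$ in \eqref{eq:defective} and we are done. The case $\sigma=0$ is trivial. If $0<\sigma<1$, we magnify the difference $q_j-p$ before applying \eqref{eq:defective}. Write $q_j=(1+z)p$, let $z_\pm$ be the positive and negative parts of $z$, and put
\[
s=\sqrt\sigma,\qquad\eta=\int z_+\,\rd p=\int z_-\,\rd p,\qquad\nu_\pm=\frac{s+z_\pm}{s+\eta}\,p.
\]
Then $q_j-p=(s+\eta)(\nu_+-\nu_-)$, and $\eta\le s/\sqrt2$ by Pinsker's inequality. Define
\[
\Lambda(z):=(1+z)\log(1+z)-z=z^2\int_0^1\frac{1-\theta}{1+\theta z}\,\rd\theta,\qquad z\ge-1.
\]
Since $\Lambda(z)/z^2$ is decreasing and $|z|/s\ge z$, we have $\Lambda(|z|/s)\le\Lambda(z)/s^2$. With $\gamma=1+\eta/s\ge1$,
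\[
\gamma\,\KL(\nu_\pm\|p)=\int\Lambda(z_\pm/s)\,\rd p-(\gamma\log\gamma-\gamma+1)\le\int\Lambda(z_\pm/s)\,\rd p.
\]
Therefore $\KL(\nu_+\|p)+\KL(\nu_-\|p)\le s^{-2}\int\Lambda(z)\,\rd p=1$. The densities $\nu_\pm$ are dominated by a multiple of $p+q_j$, so they belong to $\cP_j$. Applying \eqref{eq:defective} to both gives
\[
\|b_{q_j}-b_p\|_{L^2(q_k)}\le(s+\eta)\sum_\pm\sqrt{2\KL(\nu_\pm\|p)+1}\le\Big(1+\frac1{\sqrt2}\Big)\sqrt8\,s\le5\sqrt\sigma.\qedhere
\]
\end{proof}

We say that $f$ has \emph{interaction degree} $D\ge1$ if there is a graph on the blocks, of maximum degree at most $D$, such that each $f_k'$ depends only on block $k$ and its neighbors. One may always take $D=K-1$.

\begin{theorem}\label{thm:cyclic}
Assume \eqref{eq:semi}, and let $f$ have interaction degree $D$. For every $q^0\in\cQ$, after $J$ sweeps cyclic CAVI satisfies
\[
\Delta_{JK}\le\Big(1+\frac{2\mu}{25D^2}\Big)^{-J}\Delta_0\qquad\text{and}\qquad\Delta_{JK}\le\frac{25D^2R^2+\Delta_0}{J+1}.
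\]
\end{theorem}

\begin{proof}
Consider one sweep from $q$ to $q'$, and let $\sigma_j$ be the decrease of $F$ at the update of block $j$. After block $k$ is updated, its factor stays equal to $q'_k$, and its mean field changes only when a neighbor $j\sim k$ is updated. By Proposition \ref{prop:cross}, the left side of \eqref{eq:window} is at most
\[
25\sum_k\Big(\sum_{j\sim k}\sqrt{\sigma_j}\Big)^2\le25D\sum_k\sum_{j\sim k}\sigma_j\le25D^2\big(\Delta(q)-\Delta(q')\big).
\]
Apply Lemma \ref{lem:window} with $B=5D$ to each sweep, and use $1/\Delta_0\ge1/(B^2R^2+\Delta_0)$.
\end{proof}

\begin{remark}
For dense interactions, Theorem \ref{thm:cyclic} is weaker than Theorem \ref{thm:random} by a factor of order $K^2$. This gap already occurs for Gaussian targets. There the means of the CAVI iterates follow exact coordinate descent on a quadratic, for which \citet{SY21} prove a worst-case gap of order $K^2$ between the two scans.
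\end{remark}

\section{CAVI for general convex potentials}\label{sec:general}

We now drop \eqref{eq:semi} and keep only convexity and polynomial growth. The rates keep their form, but the constants depend on the target and the initialization. Take $M_k=1$, so that $\mu$ is the usual strong convexity constant. Let $G_k$ be the supremum of $\|f_k'\|_{L^2(q)}$ over all iterates $q$ reachable from $q^0$. It is finite by Lemma \ref{lem:basic} b). Fix $G>0$ with $G^2\ge\sum_kG_k^2$.

\begin{theorem}\label{thm:general}
Run Algorithm \ref{alg} from $q^0\in\cQ$ with any choice of blocks, and divide the updates into consecutive windows of length $N$. Let $J$ be the number of windows that end by time $n$ and contain an update of every block. Then
\[
\Delta_n\le\Big(1+\frac\mu{2NG^2}\Big)^{-J}\Delta_0\qquad\text{and}\qquad\Delta_n\le\frac{4NG^2R^2+\Delta_0}{J+1}.
\]
Consequently, for both the cyclic and the random scan, $\E\Delta_n=\cO(1/n)$, and $\E\Delta_n$ decays geometrically if $\mu>0$.
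\end{theorem}

\begin{proof}
Consider a window from $q$ to $q'$ that contains every block. An update that decreases $F$ by $\sigma$ moves the iterate by at most $\sqrt\sigma$ in Hellinger distance. The triangle and Cauchy--Schwarz inequalities give
\[
d_H^2(q^{[k]},q')\le N\big(\Delta(q)-\Delta(q')\big).
\]
The products $q^{[k]}$ and $q'$ share their $k$-th factor, so $d_H(q_{-k}^{[k]},q'_{-k})=d_H(q^{[k]},q')$. Apply \eqref{eq:hell} to $f_k'(x_k,\cdot)$ for each $x_k$, and then take the norm in $L^2(q_k')$. This gives
\[
\big\|b_k^{q^{[k]}}-b_k^{q'}\big\|_{L^2(q'_k)}\le2G_k\,d_H(q^{[k]},q').
\]
Hence \eqref{eq:window} holds with $B^2=4NG^2$. Both bounds follow from Lemma \ref{lem:window}, since the remaining updates do not increase $\Delta$.

For the cyclic scan, take $N=K$, so that $J=\lfloor n/K\rfloor$. For the random scan, take $N=\lceil K\log(2K)\rceil$. The windows are independent, and each contains every block with probability at least $1-Ke^{-N/K}\ge1/2$. So $J$ stochastically dominates a binomial variable with parameters $l=\lfloor n/N\rfloor$ and $1/2$. It follows that $\E[1/(J+1)]\le2/(l+1)$ and $\E\theta^J\le((1+\theta)/2)^l$ for $\theta\in(0,1)$.
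\end{proof}

\begin{remark}
It matters that $f$ is finite. If $\pi$ is uniform on a disk, then the uniform distribution on any inscribed axis-parallel rectangle is a fixed point of CAVI, while only the square is optimal.
\end{remark}

\section{Lower bound and examples}\label{sec:lower}

We show that the geometric rate in Theorem \ref{thm:random}, including the exponent $2/(1+\alpha)$ from Lemma \ref{lem:holder}, is sharp. Let $K$ be even, $d_k=1$, $g_k=0$, $m,\beta>0$, $\alpha\in[0,1]$, and
\begin{equation}\label{eq:hard}
f(x)=\frac m2\|x\|^2+\frac\beta{1+\alpha}\sum_{i=1}^{K/2}|x_{2i-1}-x_{2i}|^{1+\alpha},\qquad M:=\beta^{2/(1+\alpha)}.
\end{equation}
The function $\mathrm{sign}(t)|t|^\alpha$ is $\alpha$-H\"older with constant $2^{1-\alpha}$. So Lemma \ref{lem:holder} allows $M_k=m+4M$ and $\kappa=1+4M/m$.

\begin{theorem}\label{thm:lower}
Let $f$ be as in \eqref{eq:hard} with $M\ge32m$. For every $n$ there is $q^0\in\cQ$ with $\Delta_0>0$ such that every sequence of $n$ updates satisfies
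\[
\Delta_n\ge\frac12\Big(1-\frac{16m}M\Big)^{4n/K}\Delta_0.
\]
Thus, for $\varepsilon\le1/4$, every rule for choosing blocks, including adaptive and randomized ones, needs $\Omega(K\kappa\log(1/\varepsilon))$ updates to guarantee $\E\Delta_n\le\varepsilon\Delta_0$ from all initializations.
\end{theorem}

The proof linearizes CAVI at $q^*$ and is given in Appendix \ref{sec:proofs}. We close with two models to which the upper bounds apply, both with scalar blocks.

\medskip\noindent{\bf Total variation priors.} Let $f(x)=\frac12\|x-y\|^2+\beta\sum_{i\sim j}|x_i-x_j|$, where the sum runs over the edges of a graph of maximum degree $D$. Lemma \ref{lem:holder} with $\alpha_1=0$ gives $\kappa=1+4\beta^2D^2$. The random scan needs $\cO(\kappa\log(1/\varepsilon))$ updates per vertex, and the cyclic scan needs $\cO(D^2\kappa\log(1/\varepsilon))$ sweeps. Neither bound depends on the size of the graph. Both remain valid under box constraints.

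\medskip\noindent{\bf Quantile regression and support vector machines.} Let $f(x)=\sum_i\ell_i(\inner{a_i}{x})+\frac m2\|x\|^2$, where each $\ell_i$ is a check loss or a hinge loss. The subgradients of $\ell_i$ lie in an interval of length one. Hence Theorem \ref{thm:random} applies with $\kappa=1+\max_k(\sum_i|a_{ik}|)^2/m$.

\section{Conclusions}\label{sec:conclusion}

We have shown that the convergence rates of CAVI for log-concave targets do not rely on smoothness. Polynomial growth of the potential is enough for the rate $\cO(1/n)$, and for a geometric rate under strong convexity. For strongly convex semi-smooth potentials, the worst-case complexity is $\Theta(K\kappa\log(1/\varepsilon))$, and the random scan attains it. Our bounds count exact updates. They do not address the cost of computing the expectations in an update, and we have not optimized the numerical constants.

\appendix

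\section{Technical results}\label{sec:technical}

The two lemmas below are used in Proposition \ref{prop:hwi}. The first relies on the convex envelope of a family of paraboloids, a construction used by \citet{ALM18} for extension problems.

\begin{lemma}\label{lem:split}
Let $V$ be a finite convex function on a Euclidean space, with a subgradient selection $b$ such that $V(x+h)\le V(x)+\inner{b(x)}{h}+\frac12\|h\|^2+\frac12$ for all $x,h$. Then there is a convex function $V_0$ with $1$-Lipschitz gradient such that $\|b(x)-\nabla V_0(x)\|\le1$ for all $x$.
\end{lemma}

\begin{proof}
Define
\[
P(y):=\frac12+\inf_x\Big\{V(x)+\inner{b(x)}{y-x}+\frac12\|y-x\|^2\Big\},
\]
and let $V_0$ be the convex envelope of $P$. The hypothesis gives $P\ge V$, and the choice $x=y$ gives $P\le V+\frac12$. Since $V$ is convex, $V\le V_0\le V+\frac12$.

The function $P-\frac12\|\cdot\|^2$ is an infimum of affine functions, hence concave. So for every convex combination $y=\sum_i\theta_iy_i$,
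\[
V_0(y+h)+V_0(y-h)\le\sum_i\theta_i\big[P(y_i+h)+P(y_i-h)\big]\le2\sum_i\theta_iP(y_i)+\|h\|^2.
\]
Taking the infimum gives $V_0(y+h)+V_0(y-h)\le2V_0(y)+\|h\|^2$. As $V_0$ is continuous, both $V_0$ and $\frac12\|\cdot\|^2-V_0$ are convex. Hence $V_0$ has a $1$-Lipschitz gradient. Finally,
\[
V(x)+\inner{b(x)}{h}\le V(x+h)\le V_0(x+h)\le V(x)+\tfrac12+\inner{\nabla V_0(x)}{h}+\tfrac12\|h\|^2.
\]
The choice $h=b(x)-\nabla V_0(x)$ gives $\|h\|^2\le1$.
\end{proof}

\begin{lemma}\label{lem:scalar}
For $\tau\in(0,1/4]$ and $\lambda>-1$,
\[
\log(1+\tau\lambda)-\tau\log(1+\lambda)\ge\Big(\frac{\tau\lambda}{1+\tau\lambda}\Big)^2.
\]
\end{lemma}

\begin{proof}
Both sides vanish at $\lambda=0$. Their derivatives in $\lambda$ are
\[
\frac{\tau(1-\tau)\lambda}{(1+\tau\lambda)(1+\lambda)}\qquad\text{and}\qquad\frac{2\tau^2\lambda}{(1+\tau\lambda)^3},
\]
and both have the sign of $\lambda$. We have $(1+\tau\lambda)^2=((1-\tau)+\tau(1+\lambda))^2\ge4\tau(1-\tau)(1+\lambda)$. So the ratio of the first derivative to the second is at least $2(1-\tau)^2\ge1$. Integrate from $0$ to $\lambda$.
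\end{proof}

\section{Missing proofs}\label{sec:proofs}

\subsection{Proof of Lemma \ref{lem:holder}}

Put $s=\|h\|/\ell$. Integrating the subgradient along the segment gives
\[
f(x+U_kh)-f(x)-\inner{f_k'(x)}{h}\le\frac L2\|h\|^2+\sum_iL_i\ell^{1+\alpha_i}\frac{s^{1+\alpha_i}}{1+\alpha_i}.
\]
Young's inequality gives $s^{1+\alpha}\le\frac{1+\alpha}2s^2+\frac{1-\alpha}2$, so $s^{1+\alpha}/(1+\alpha)\le(s^2+1)/2$. The weights $L_i\ell^{1+\alpha_i}$ sum to one, and \eqref{eq:semi} follows. \qed

\subsection{Proof of Lemma \ref{lem:basic}}

We use standard properties of log-concave densities. They have finite entropy and some finite exponential moment. Moreover, by \citet{Bor74}, $(\E\|X\|^s)^{1/s}\le Cs\,\E\|X\|$ for all $s\ge1$, with an absolute constant $C$.

a) Jensen's inequality with respect to $q_{-k}$ gives
\[
\int\exp\Big(-f(x)-\sum_{j\ne k}g_j(x_j)\Big)\rd x_{-k}\ge\exp\Big(-V_k^q(x_k)-\sum_{j\ne k}\cH_j(q_j)\Big).
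\]
Hence $\exp(-V_k^q-g_k)$ is at most a constant multiple of the $k$-th marginal of $\pi$. It is positive on the domain of $g_k$, which has positive measure. So $p_k^q$ is a log-concave probability density, and it lies in $\cP_k$. For $\nu\in\cP_k$, both $F(\nu\otimes q_{-k})$ and $\KL(\nu\|p_k^q)$ equal $\cH_k(\nu)+\int V_k^q\,\rd\nu$ up to constants that do not depend on $\nu$. This gives the stated decrease.

b) Choose $\theta>0$ with $\int e^{\theta\|x\|}\rd\pi<\infty$. The Gibbs variational principle gives
\[
\theta\int\|x\|\,\rd q\le F(q)+\log\int e^{\theta\|x\|}\rd\pi.
\]
Since $F(q^n)\le F(q^0)$, the first moments are uniformly bounded. Each factor of $q^n$ is either a factor of $q^0$ or log-concave, so Borell's inequality bounds the higher moments.

c) Take any product distribution with finite $F$ and condition it on larger and larger boxes. The resulting distributions lie in $\cQ$, and their values of $F$ converge to the original value by dominated convergence. So the infimum over $\cQ$ equals the infimum over all products. Take a minimizing sequence in $\cQ$ and apply one sweep to each term. The new sequence is still minimizing and has log-concave factors. As in b), each of its moments is uniformly bounded. A subsequence therefore converges weakly to a product $q^*$ with finite moments of all orders. By lower semicontinuity of the KL divergence, $q^*$ is a minimizer, and it lies in $\cQ$. \qed

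\subsection{Proof of Theorem \ref{thm:lower}}

Rescaling $x$ by $\sqrt M$ replaces $(\beta,m)$ by $(1,m/M)$. So we assume $\beta=M=1$ and $m\le1/32$. Let $\psi(t)=|t|^{1+\alpha}/(1+\alpha)$. The minimizer is unique by \eqref{eq:growth}, so it shares the symmetries of $f$. All its factors therefore equal one even density $\varrho=e^{-V}$, and the fixed-point equation reads
\[
V(x)=\tfrac m2x^2+(\psi*\varrho)(x)+\text{const}.
\]
In particular, $V$ is convex and continuously differentiable, and $\varrho$ has sub-Gaussian tails.

\emph{The linearized update.} Let $\chi(x,y)=\psi(x)+\psi(y)-\psi(x-y)$. This kernel is symmetric and vanishes at $x=0$. The H\"older bound on $\psi'$ then gives
\begin{equation}\label{eq:kernel}
|\chi(x,y)|\le2|x|(1+|y|).
\end{equation}
On the mean-zero functions in $L^2(\varrho)$, the form
\[
\inner{u_1}{\mathcal Tu_2}:=\iint\chi(x,y)u_1(x)u_2(y)\,\rd\varrho\,\rd\varrho=-\iint\psi(x-y)u_1(x)u_2(y)\,\rd\varrho\,\rd\varrho
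\]
thus defines a self-adjoint Hilbert--Schmidt operator $\mathcal T$. We test it on $V'$. Put $\mathcal I=\int V'^2\,\rd\varrho$. Integration by parts gives $\int xV'\,\rd\varrho=1$ and
\[
-\int\psi(x-y)V'(y)\,\varrho(\rd y)=(\psi'*\varrho)(x)=V'(x)-mx.
\]
Hence $\inner{V'}{\mathcal TV'}=\mathcal I-m$. For independent $X,Y\sim\varrho$,
\[
1=\E[XV'(X)]=m\E X^2+\tfrac12\E|X-Y|^{1+\alpha},
\]
so $\E|X|\le\E|X-Y|\le2$. On the other hand, $\E|X|\ge\int_0^\infty(1-2s\max\varrho)_+\,\rd s=1/(4\max\varrho)$. It follows that $\sqrt{\mathcal I}\ge\int|\varrho'|=2\max\varrho\ge1/4$. Therefore $\mathcal T$ has an eigenvalue
\[
\rho\ge1-m/\mathcal I\ge1-16m>0.
\]
Let $u$ be a corresponding eigenfunction of unit norm. Then $\rho u(x)=\int\chi(x,y)u(y)\,\varrho(\rd y)+\text{const}$, and $|u(x)|\le C(1+|x|)$ by \eqref{eq:kernel}.

\emph{Small perturbations.} Say that a family of densities $\nu_\delta$, with $\delta\downarrow0$, has \emph{amplitude} $\gamma$ if
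\[
\nu_\delta\propto\varrho\exp(\delta\gamma u+z_\delta),\qquad\sup_x\frac{|z_\delta(x)|}{1+|x|}=\cO(\delta^2).
\]
For such a family, Taylor expansion and the tails of $\varrho$ give $|\nu_\delta/\varrho-1-\delta\gamma u|\le C\delta^2e^{|x|}$ for small $\delta$, as well as $\KL(\nu_\delta\|\varrho)=\frac12\delta^2\gamma^2+\cO(\delta^3)$.

Both $F$ and the updates decouple over the $K/2$ pairs. If one factor of a pair is $\nu_\delta$, then updating the other produces a density proportional to
\[
\varrho(x)\exp\Big(\int\chi(x,y)\,(\nu_\delta-\varrho)(\rd y)\Big).
\]
By \eqref{eq:kernel}, this family has amplitude $\rho\gamma$. A pair of factors $\nu_\delta,\bar\nu_\delta$ with amplitudes $\gamma,\bar\gamma$ contributes to $\Delta$ the amount
\[
\KL(\nu_\delta\|\varrho)+\KL(\bar\nu_\delta\|\varrho)-\iint\chi\,\rd(\nu_\delta-\varrho)\,\rd(\bar\nu_\delta-\varrho)=\frac{\delta^2}2\big(\gamma^2+\bar\gamma^2-2\rho\gamma\bar\gamma\big)+\cO(\delta^3).
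\]

\emph{Conclusion.} Initialize every pair with factors proportional to $\varrho e^{\delta u}$ and $\varrho e^{\delta\rho u}$. If a pair has amplitudes $\{\rho^j,\rho^{j+1}\}$, an update of either factor leaves $j$ unchanged or increases it by one. Such a pair contributes $\frac12\delta^2(1-\rho^2)\rho^{2j}+\cO(\delta^3)$ to $\Delta$.

We check that $\rho<1$. Choose a bounded $1$-Lipschitz function $\zeta$ with $\int\zeta u\,\rd\varrho\ne0$. By \eqref{eq:growth}, $\Delta_0\ge\frac m2\big(\int\zeta\,\rd(q_1^0-\varrho)\big)^2$, which is at least a positive multiple of $\delta^2$ for small $\delta$. Hence $1-\rho^2>0$.

After $n$ updates, the indices $j_1,\dots,j_{K/2}$ of the pairs sum to at most $n$. By convexity of $j\mapsto\rho^{2j}$,
\[
\lim_{\delta\downarrow0}\frac{\Delta_n}{\Delta_0}=\frac2K\sum_{i=1}^{K/2}\rho^{2j_i}\ge\rho^{4n/K}\ge(1-16m)^{4n/K}.
\]
There are only $K^n$ sequences of $n$ updates, so a single small $\delta$ gives the stated inequality for all of them. The last claim of the theorem follows from $1-16m\ge e^{-32m}$ for $m\le1/32$. \qed

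\end{document}
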